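# Monotone Stochastic Bandit for Nondegenerate Functions: A Phase Transition at $L/\lambda=2^{q-1}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies bandit learning of nondegenerate functions, which satisfy
$$\lambda|x-x^*|^q\le f(x)-f(x^*)\le L|x-x^*|^q,$$
when the played arms must form a monotone sequence, as in markdown pricing. For $q>1$ we show that the problem has a sharp threshold at $L/\lambda=2^{q-1}$. The minimax regret is $\widetilde\Theta(\sqrt T)$ below the threshold, $\widetilde\Theta(T^{\max\{2/3,\,5/(2q+5)\}})$ at the threshold, and $\Theta(T)$ above it. One algorithm, called Monotone Narrowing (MN), is optimal up to logarithms uniformly across the transition. Below the threshold it uses $\mathcal O(\log T)$ batches, and this order is necessary. If $f$ is also unimodal, the regret above the threshold is $T^{(2q+\alpha)/(3q+\alpha)+o(1)}$, where $\alpha\in(0,1)$ is an extremal fractal dimension determined by $q$ and $L/\lambda$.

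## 1 Introduction

In many experiments a decision cannot be taken back. A retailer may deepen a discount but not withdraw it, and a clinical protocol may only escalate a dose. In this paper we ask when a nondegenerate function can be optimized under such a constraint.

### 1.1 Nondegenerate Functions

A function $f$ on an interval, with minimizer $x^*$ and minimum $f^*$, is *nondegenerate* if
$$\lambda|x-x^*|^q\le f(x)-f^*\le L|x-x^*|^q\qquad\text{for all }x.\tag{1}$$
Liu, Shu and Wang [1] propose this class, with the sign flipped, as a model for revenue curves that fluctuate away from the best price. Their Geometric Narrowing algorithm has regret $\widetilde{\mathcal O}(\sqrt T)$ with $\mathcal O(\log\log T)$ batches. In their bounds the condition number $\kappa=L/\lambda$ affects only the constants.

That algorithm moves the price in both directions. A seller who only marks down has a harder task. The function may be discontinuous and have many local minima, and she must decide at each of them whether to leave it for good.

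### 1.2 The Monotone Bandit Setting

Fix $q>1$. We set $\lambda=1$ and $L=\kappa$, since other values of $\lambda$ only rescale the noise. Let $\mathcal F_\kappa$ be the class of Borel functions on $[-1,1]$ that satisfy (1) with $x^*\in[0,1]$. The agent knows $q,\kappa,T$, but neither $x^*$ nor $f^*$. The segment $[-1,0]$ is a run-up. Appendix B shows that some run-up is necessary and finds the threshold for every shorter one.

A *monotone* policy plays $x_1\le x_2\le\dots\le x_T$ and observes $f(x_t)$ plus independent standard Gaussian noise. (The upper bounds also hold for 1-sub-Gaussian noise.) The minimax regret is
$$R^*_\kappa(T)=\inf_{\text{monotone policies}}\ \sup_{f\in\mathcal F_\kappa}\ \mathbb E\sum_{t=1}^T\big(f(x_t)-f^*\big).$$
A policy uses $M$ *batches* if it receives observations only at $M$ communication points. The last one is $T$, and each may depend on earlier batches.

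### 1.3 Our Results

Write $\kappa_*=2^{q-1}$.

**Theorem 1.** *For fixed $q>1$ and $\kappa>1$,*
$$R^*_\kappa(T)=\begin{cases}\widetilde\Theta(\sqrt T),&\kappa<\kappa_*,\\ \widetilde\Theta\big(T^{\max\{2/3,\ 5/(2q+5)\}}\big),&\kappa=\kappa_*,\\ \Theta(T),&\kappa>\kappa_*.\end{cases}$$

This follows from a bound that is uniform in $\kappa$. Write $\kappa=\kappa_*(1+\delta)$, $\delta_+=\max\{\delta,0\}$ and $\gamma=\max\{-\delta,0\}$. With the convention $r/0=\infty$, put
$$\psi(s,r)=\min\{1,r/\gamma\}^q\;r^{-2q}\,(\gamma+s/r)^{-5/2},\qquad \Psi(s)=\max_{s\le r\le1}\psi(s,r).$$
Let $s_T\in(0,1]$ be the solution of $Ts^q=\Psi(s)$.

**Theorem 2.** *Fix $q>1$ and $\kappa_0\in(1,\kappa_*)$. There are $c,C>0$ such that for all $\kappa\in[\kappa_0,2\kappa_*]$ and $T\ge3$,*
$$c\,T(\delta_+^q+s_T^q)\le R^*_\kappa(T)\le C\,T(\delta_+^q+s_T^q\log^2T).$$
*The MN algorithm attains the upper bound.*

**Corollary 1.** *For $q=2$, in the same range and up to logarithmic factors,*
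$$R^*_\kappa(T)\asymp T\delta_+^2+\min\big\{T^{2/3},\ \gamma^{-2/3}T^{5/9},\ \gamma^{-5/4}T^{1/2}\big\}.$$

We also determine the order of the communication complexity.

**Theorem 3.** *For fixed $\kappa\in(1,\kappa_*)$, MN attains regret $\widetilde{\mathcal O}(\sqrt T)$ with $\mathcal O(\log T)$ batches. For every $\kappa>1$ there are $c,\rho\in(0,1)$ such that every monotone $M$-batch policy has worst-case regret at least $cT\rho^{qM}$. Hence regret $\mathcal O(T^{1-\epsilon})$, for any fixed $\epsilon>0$, requires $\Omega(\log T)$ batches.*

Above the threshold, learning needs a further assumption. Call $f$ *unimodal* if it is nonincreasing up to $x^*$ and nondecreasing afterwards. The rate for such functions is governed by the following quantity.

**Definition 1.** For $\Delta\ge1$, a finite set $E\subset[0,1]$ is a *$\Delta$-decoy set* if some $m:E\to\mathbb R$ satisfies
$$(v-u)^q\le m(u)-m(v)\le\Delta(v-u)^q\qquad\text{for all }u<v\text{ in }E.$$
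Let $N_\Delta(\epsilon)$ be the largest size of such a set with all gaps at least $\epsilon$. The *decoy dimension* is $\alpha(\Delta)=\lim_{\epsilon\to0}\log N_\Delta(\epsilon)/\log(1/\epsilon)$.

**Theorem 4.** *Fix $\kappa>\kappa_*$ and let $\alpha=\alpha\big((\kappa^{1/(q-1)}-1)^{q-1}\big)$. The minimax regret of monotone policies over the unimodal members of $\mathcal F_\kappa$ is*
$$T^{\frac{2q+\alpha}{3q+\alpha}+o(1)}.$$
*Moreover $0<\alpha<1$, with $\alpha\to0$ as $\kappa\downarrow\kappa_*$ and $\alpha\to1$ as $\kappa\to\infty$.*

### 1.4 Implications of Our Results

Take $q=2$. If the two parabolas enclosing the revenue curve differ by a factor less than 2, a markdown-only seller matches the unconstrained regret up to logarithms. She needs no concavity, unimodality or continuity. She pays in communication, which rises from $\log\log T$ to $\log T$ rounds.

If the factor exceeds 2, her worst-case regret is linear. Unimodality makes it sublinear again, but with an exponent strictly between $2/3$ and $5/7$ that varies with the factor.

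### 1.5 Challenges and Our Approach

Suppose the agent stands at $z$, at distance $w$ before $x^*$. The loss has dropped by at least $(t+w)^q-\kappa w^q$ since the point $z-t$. If $z$ were optimal, it could have dropped by at most $\kappa t^q$. So the past proves that she should continue whenever $(t+w)^q>\kappa(t^q+w^q)$. The best choice is $t=w$, which gives the threshold $2^{q-1}$.

Near the threshold this evidence has a small relative strength $\sigma$. It is confined to a window of relative width $\sqrt\sigma$, which the agent crosses before she knows where the window is. She must therefore sample $\sigma^{-1/2}$ windows at cost $\sigma^{-2}$ each, while the true optimum may still be far away. Our lower bound uses three minimizers to force both costs at once. For the upper bound, the main step is to show that the places where the agent must slow down form only $\mathcal O(1)$ clusters at each pair of scales.

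### 1.6 Related Works

Without monotonicity, two-sided growth has been known to give $\widetilde{\mathcal O}(\sqrt T)$ regret since Kleinberg and Leighton [2], who treat $q=2$. Batches and doubling spaces are treated in [1].

Chen [3] and Jia, Li and Ravi [4] showed that monotone policies have linear regret on Lipschitz functions and regret $\widetilde\Theta(T^{3/4})$ on unimodal Lipschitz functions. The latter bound improves to $\widetilde{\mathcal O}(T^{5/7})$ with two continuous derivatives [4]. Parametric families are studied in [5]. Salem, Gupta and Kamble [6] obtain $\widetilde{\mathcal O}(\sqrt T)$ for smooth convex functions satisfying the Polyak–Łojasiewicz inequality. The positive results of [3–6] thus assume unimodality or a parametric model. To our knowledge, the threshold, the critical rates and the fractal exponent are new.

Several ingredients come from earlier work. Staying behind all plausible optima is the conservatism principle of [5]. Stepping from a lagged point appears in [6]. Excluding an interval by a growth bound goes back to covering methods such as Evtushenko's [7]. Lemma 5 is a form of the stopping argument in [3].

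**Paper Organization.** Section 2 collects elementary facts. Section 3 analyzes MN, and Section 4 proves the lower bounds. Appendix A proves Theorem 4, and Appendix B treats shorter run-ups.

## 2 Preliminaries

The constants $c,C>0$ may change from line to line. They depend only on $q$ unless stated otherwise.

**Lemma 1.** *For $t\ge0$ and $w>0$, the function $G(t,w)=\kappa_*(t^q+w^q)-(t+w)^q$ satisfies*
$$c(t+w)^{q-2}(t-w)^2\le G(t,w)\le C(t+w)^{q-2}(t-w)^2.$$

*Proof.* By homogeneity take $t=1+y$ and $w=1-y$ with $|y|\le1$. Then $G=\kappa_*[(1+y)^q+(1-y)^q-2]$. This is continuous, positive for $y\ne0$, and asymptotic to $\kappa_*q(q-1)y^2$ at $0$. ∎

For $\kappa>1$, differentiation gives
$$\theta:=\max_{t\ge0}\,[(1+t)^q-\kappa t^q]=(1-\kappa^{-1/(q-1)})^{1-q},$$
with the maximum at $t_\kappa=1/(\kappa^{1/(q-1)}-1)$. Therefore
$$(t+w)^q\le\kappa t^q+\theta w^q\qquad(t,w\ge0).\tag{2}$$
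The number $\theta$ is smooth and decreasing in $\kappa$, and equals $\kappa_*$ at $\kappa=\kappa_*$. Also $\kappa/\theta=(\kappa^{1/(q-1)}-1)^{q-1}$.

The function $\Psi$ is continuous and nonincreasing, with $\Psi(1)\le1$ and $\Psi(s)\ge\psi(s,s)\ge cs^{-q}$. So $s_T$ is well defined and $s_T\ge cT^{-1/(2q)}$.

*Proof of Theorem 1 and Corollary 1, given Theorem 2.* For fixed $\gamma>0$ we have $\Psi(s)\asymp s^{-q}$. For $\gamma=0$ we have $\Psi(s)=\max\{s^{-2q},s^{-5/2}\}$. Solving for $s_T$, and using that $\mathcal F_\kappa$ grows with $\kappa$, gives Theorem 1.

Up to constants, $\psi$ is piecewise a power of $r$, with breakpoints $\gamma$ and $s/\gamma$. For $q=2$ the maximum is at $r=s$ if $s\ge\gamma$, at $r=\gamma$ if $\gamma^2\le s\le\gamma$, and at $r=s/\gamma$ if $s\le\gamma^2$. Hence $\Psi(s)\asymp\min\{s^{-4},\gamma^{-3/2}s^{-5/2},\gamma^{-5/2}s^{-2}\}$, which gives Corollary 1. ∎

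## 3 The Monotone Narrowing Algorithm

MN maintains a lower confidence bound $\ell_k$ for $x^*$ and may run ahead of it by a tolerance $2s$. The remaining room $r_k$ sets both the sampling accuracy and the step length.

> **Algorithm 1: Monotone Narrowing (MN)**
>
> **Input.** Horizon $T$, tolerance $s\in(0,1]$, and a small constant $\beta=\beta(q)\le1/6$.
>
> **Initialization.** $z_1=-1$ and $\ell_1=0$.
>
> For $k=1,2,\dots$, until the horizon is reached:
> 1. Set $r_k=\ell_k+2s-z_k$. If $r_k<s$ or $z_k\ge1$, go to Cleanup.
> 2. Set $\sigma_k=\gamma+s/r_k$ and $\eta_k=\beta\sigma_kr_k^q$.
> 3. Play $z_k$ for one batch of $\lceil4\eta_k^{-2}\log T\rceil$ steps. Let $\hat f_k$ be the average loss.
> 4. Let $\ell_{k+1}$ be the maximum of $\ell_k$ and the numbers
> $$z_i+\big[(\hat f_i-\hat f_k-\eta_i-\eta_k)_+/\kappa\big]^{1/q}\qquad(i\le k,\ z_i\le\ell_k).$$
> 5. Set $z_{k+1}=z_k+\beta\sqrt{\sigma_k}\,r_k$.
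>
> **Cleanup.** Play $\min\{z_k,1\}$ for all remaining steps.

### 3.1 Analysis of the MN Algorithm

Assume $\kappa\le2\kappa_*$ and $\delta_+\le\beta s$. We treat a batch cut off by the horizon as if it were completed. Let $\mathcal E$ be the event that $|\hat f_k-f(z_k)|\le\eta_k$ in every batch. The sub-Gaussian tail bound and a union bound give $\mathbb P(\mathcal E)\ge1-2/T$. The complement contributes $\mathcal O(1)$ to the expected regret, so we work on $\mathcal E$.

Write $w_k=x^*-z_k$ and $\Lambda_k=\ell_{k+1}-z_k$. Since $\sigma_k\le2$, each step has length at most $r_k/4$. As $r_k\le\Lambda_k+2s$, this gives
$$r_{k+1}\ge\tfrac34(\Lambda_k+2s)\ge\tfrac34r_k.\tag{3}$$

**Lemma 2.** *We always have $\ell_k\le x^*$, and hence $0<r_k\le w_k+2s$. If batch $k$ is played, $i\le k$ and $z_i\le\ell_k$, then*
$$f(z_i)-f(z_k)\le\kappa(\ell_{k+1}-z_i)^q+2\eta_i+2\eta_k.\tag{4}$$
*The condition $z_i\le\ell_k$ holds if $i=1$ or $z_i\le z_k-s$.*

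*Proof.* If $z_i\le\ell_k\le x^*$, then $\hat f_i-\hat f_k-\eta_i-\eta_k\le f(z_i)-f^*\le\kappa(x^*-z_i)^q$. The first claim follows by induction. Inequality (4) follows from step 4. Finally, $z_1\le0\le\ell_k$, and $r_k\ge s$ means $z_k-s\le\ell_k$. ∎

When $w_k\ge0$, define the *depth* $D_k\in[0,w_k]$ by $f(z_k)-f^*=\kappa(w_k-D_k)^q$. The next lemma shows that MN slows down only where the depth is small.

**Lemma 3.** *If $\beta$ is small enough and batch $k$ is played with $w_k\ge2s$, then*
$$r_{k+1}\ge s+c\,(D_k+\gamma w_k).$$

*Proof.* We drop the index $k$ from $w,D,\Lambda$. Constants in this proof do not depend on $\beta$. By (3) it suffices to show $\Lambda\ge c(D+\gamma w)-s/2$. This is clear if $\Lambda\ge w/4$, so assume $-s\le\Lambda<w/4$.

Let $i$ be the last index with $z_i\le z_k-w$, or $i=1$ if there is none. Put $t=z_k-z_i$.

- In the first case, $0\le t-w\le\beta\sqrt{\sigma_i}\,r_i\le r_i/4$ and $r_i\le2w+t$. Hence $t\le2w$.
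- In the second case, $0<w-t=x^*-1-2z_k\le-2z_k\le2\Lambda<w/2$.

In both cases $t$ and $t+\Lambda$ lie in $[w/2,3w]$, and $r_i,r_k\le4w$. It follows that
$$(t-w)^2\le C\beta w(\gamma w+s)+w\Lambda_+,\qquad \eta_i,\eta_k\le C\beta w^{q-1}(\gamma w+s).$$

Insert $f(z_i)-f^*\ge(t+w)^q$ into (4) and rearrange:
$$\kappa[(t+\Lambda)^q-t^q]\ge\kappa[w^q-(w-D)^q]-\delta\kappa_*(t^q+w^q)-G(t,w)-2\eta_i-2\eta_k.$$
Divide by $w^{q-1}$. By the mean value theorem the left side becomes $A\Lambda$ with $A\in[c,C]$. By Lemma 1 and $\delta_+w\le2\beta s$, the right side becomes at least
$$D+\gamma w-C\beta(\gamma w+s)-C\Lambda_+.$$
For small $\beta$ we get $A'\Lambda\ge D+\gamma w/2-C\beta s$ with $A'\in[c,C]$, which proves the claim. ∎

From now on $\beta$ is fixed. Next we count the slow batches.

**Lemma 4.** *For $r\ge s$ and $W\ge2s$, let $S(r,W)$ be the set of played batches $k\ge2$ with $r_k\in[r,2r)$ and $w_k\in[W,2W)$. Then $|S(r,W)|\le C(\gamma+s/r)^{-1/2}$.*

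*Proof.* Let $i<k$ belong to $S(r,W)$, and suppose $t=z_k-z_i\ge C_0r$ for a large constant $C_0$. By (3), $r_{i-1},r_{k-1}\le3r$, so the steps into $z_i$ and $z_k$ have length at most $r$. Thus $z_{k-1}-z_{i-1}\ge t-r\ge s$, and (4) applies to the pair $(i-1,k-1)$.

Lemma 3 gives $D_{i-1}\le Cr$. So the left side of (4) is at least
$$\kappa(w_{k-1}+t-Cr)^q-\kappa w_{k-1}^q\ge\tfrac12W^{q-1}t.$$
The right side is at most $\kappa(t+3r)^q+Cr^q\le Ct^q$. Since $q>1$, we get $t\ge cW$.

Hence any two positions from $S(r,W)$ are either closer than $C_0r$ or at least $cW$ apart. They all lie in an interval of length $W$, so $\mathcal O(1)$ intervals of length $C_0r$ cover them. Each position is followed by a step of length at least $\beta r\sqrt{\gamma+s/r}$, and the bound follows. ∎

*Proof of the upper bounds in Theorems 2 and 3.* If $\delta_+>\beta$, the trivial bound $CT$ suffices. Otherwise take $s=\max\{s_T,\delta_+/\beta\}$. We split the regret into four parts.

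*Cleanup.* By Lemma 3, Cleanup starts only at a point beyond $x^*-2s$. By Lemma 2, no point exceeds $x^*+2s$. So Cleanup costs at most $CTs^q$.

*The first batch.* It costs at most $C(\gamma+s)^{-2}\log T\le C\Psi(s)\log T$.

*Batches with $w_k<2s$.* All steps have length at least $\beta s$, so there are $\mathcal O(1)$ such batches. Since $\eta_k\ge\beta s^q$, they cost at most $Cs^{-q}\log T\le C\Psi(s)\log T$.

*The remaining batches.* Each lies in a set $S(r,W)$ with $r\le4$, where $r/s$ and $W/s$ are powers of two. By Lemma 3, a nonempty set has $W\le C\min\{1,r/\gamma\}$. By Lemma 4, its cost is at most
$$C(\gamma+s/r)^{-1/2}\cdot(\gamma+s/r)^{-2}r^{-2q}\log T\cdot W^q.$$
The sum over $W$ is geometric and is at most $C\psi(s,r)\log T\le C\Psi(s)\log T$. There are $\mathcal O(\log T)$ values of $r$.

Since $\Psi(s)\le\Psi(s_T)=Ts_T^q$, the regret bound follows.

Finally, fix $\gamma>0$. Then each set $S(r,W)$ has $\mathcal O(1)$ elements, and it is empty unless $r/3\le W\le Cr/\gamma$. So MN uses $\mathcal O(\log T)$ batches. ∎

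## 4 Lower Bound Analysis

Fix a monotone policy and let $R$ be its worst-case expected regret. We repeatedly use one observation. If two functions agree on an initial segment of the domain, then the plays inside that segment have the same law under both.

### 4.1 The instances

Choose $\omega=\omega(q)\in(0,1/4]$ with
$$\kappa_*(1+\omega)^q\le(2-\omega)^q-(1-\omega)^q.\tag{5}$$
This is possible because $\kappa_*<2^q-1$. Let $\xi=\xi(q)>0$ be sufficiently small, and suppose $\kappa=\kappa_*(1-\gamma)$ with $0\le\gamma\le\xi^2$. Given $0<s\le r\le1$, set
$$\epsilon=\frac{\xi r}2,\qquad W=\min\Big\{\frac1{\xi r},\frac\xi\gamma\Big\},\qquad\nu=\frac{\xi^2s}r,\qquad\sigma=\gamma+\nu.$$
Then $W\ge1/\xi$, $\gamma W\le\xi$, $\epsilon W\le1/2$ and $\sigma\le2\xi^2$. Constants in this subsection do not depend on $\xi$.

We use the coordinate $y=(1/2-x)/\epsilon$, which *decreases* over time, and measure losses in units of $\epsilon^q$. This preserves (1). For $w\in[1,1+\omega]$ put
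$$h_w=\kappa(w-2\nu)^q,\qquad H=\theta(W+5/4)^q,\qquad y_0=2-\omega,$$
and define
$$g(y)=\begin{cases}\max\{y^q,(y+W)^q-H\},&y\ge y_0,\\|y+W|^q-H,&y<y_0,\end{cases}$$
$$f_1^w(y)=\begin{cases}g(y),&y\ge y_0,\\\max\{y^q,h_w+|y-w|^q\},&w-\nu\le y<y_0,\\|y|^q,&y<w-\nu,\end{cases}$$
$$f_0^w(y)=\begin{cases}\min\{f_1^w(y),h_w+\kappa|y-w|^q\},&y\ge w-\nu,\\h_w+|y-w|^q,&y<w-\nu.\end{cases}$$

**Proposition 1.** *The functions $g,f_1^w,f_0^w$ belong to $\mathcal F_\kappa$. Their minimizers are $y=-W,0,w$, with minima $-H,0,h_w$.*

*Proof.* All three minimizers correspond to points $x\in[0,1]$. We use four inequalities.

(a) For $y\ge y_0$, (2) gives $(y+W)^q-H\le\kappa(y-5/4)^q\le\kappa(y-w)^q$.

(b) For $y\ge y_0$, we have $y^q\le\kappa(y+W)^q-H$. Indeed, the right side minus the left side increases in $y$. At $y=3/2$, using $\theta-\kappa\le C\gamma$, the right side is at least
$$\tfrac14W^{q-1}-C\gamma W^q\ge(\tfrac14-C\xi)\,\xi^{1-q}\ge(3/2)^q.$$

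(c) For $y\ge y_0$, (5) gives $y^q-(y-w)^q\ge y_0^q-(y_0-1)^q\ge h_w$.

(d) For $y\ge w-\nu$, we have $h_w+|y-w|^q\le\kappa(w-2\nu+|y-w|)^q\le\kappa y^q$.

The upper bound in (1) follows from (b) for $g$, and from (a) and (d) for $f_1^w$. The lower bound for $f_0^w$ follows from (c). The other bounds hold by definition. ∎

**Proposition 2.** *On $\{y\ge w-\nu\}$, the functions $f_0^w$ and $f_1^w$ agree outside a window $I_w=\{|y-2w|\le C\sqrt\sigma\}\subset\{y\ge y_0\}$. On $I_w$ they differ by at most $C\sigma$.*

*Proof.* By (a), the difference is $(y^q-h_w-\kappa|y-w|^q)_+$. For $y\le w$ it vanishes, because $h_w\ge w^q$ for small $\xi$. For $t=y-w\ge0$, Lemma 1 gives
$$y^q-h_w-\kappa t^q=\gamma\kappa_*(t^q+w^q)+(\kappa w^q-h_w)-G(t,w)\le y^q\big[C\sigma-c(1-2w/y)^2\big].$$
Both claims follow, since $\sigma\le2\xi^2$ is small. ∎

### 4.2 The information-theoretical argument

We use the Bretagnolle–Huber inequality $P(A)+Q(A^c)\ge\frac12\exp(-D_{kl}(Q\|P))$ and the chain rule for KL divergence; see [8, Chapters 14–15].

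**Lemma 5.** *Let two instances $f_0,f_1$ have minimizers at most $b-s$ and at least $b+s$, respectively. Put*
$$K=\tfrac12\,\mathbb E_{f_1}\sum_{t\le T}\big(f_0(x_t)-f_1(x_t)\big)^2\,\mathbb I\{x_t\le b\}.$$
*Then the expected regret on one of them is at least $\frac18Ts^q\exp(-K)$.*

*Proof.* Let $A=\{x_{\lceil T/2\rceil}>b\}$. By monotonicity, the regret is at least $Ts^q/2$ on $A$ under $f_0$, and also on $A^c$ under $f_1$. Let $\tilde f$ equal $f_0$ up to $b$ and $f_1$ beyond $b$. Then $\mathbb P_{\tilde f}(A)=\mathbb P_{f_0}(A)$ and $D_{kl}(\mathbb P_{f_1}\|\mathbb P_{\tilde f})=K$. Apply the Bretagnolle–Huber inequality. ∎

*Proof of the lower bound in Theorem 2.* We prove the two terms separately.

**The term $Ts_T^q$.** Since $\mathcal F_\kappa$ grows with $\kappa$, we may assume $\kappa\le\kappa_*$. It suffices to show
$$R\ge c\min\{Ts^q,\psi(s,r)\}\qquad\text{for all }0<s\le r\le1.\tag{6}$$

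*Case I: $\gamma\le\xi^2$.* Choose $J\ge c\sigma^{-1/2}$ values of $w$ with disjoint windows. Under $g$, each play in $\{y\ge y_0\}$ costs at least $(\epsilon W)^q$. So some window $I_w$ is played at most $R/(J(\epsilon W)^q)$ times in expectation. The same holds under $f_1^w$, which agrees with $g$ on the initial segment $\{y\ge y_0\}$.

Apply Lemma 5 to $f_0^w,f_1^w$, with $b$ at $y=w-\nu$ and separation $\epsilon\nu=\xi^3s/2$. We have $\epsilon W\asymp\min\{1,r/\gamma\}$ and $\sigma\le\gamma+s/r$. So Proposition 2 gives
$$K\le C\sigma^2\epsilon^{2q}\cdot\frac{R\,\sigma^{1/2}}{(\epsilon W)^q}\le\frac{CR}{\psi(s,r)}.$$
Either $R\ge\psi(s,r)$, or $K\le C$ and $R\ge cTs^q$. This proves (6).

*Case II: $\gamma>\xi^2$.* Here $\psi(s,r)\le Cs^{-q}$, and constants may depend on $\kappa_0$. Let $f_1(x)=|x-s|^q$, and let $f_0(x)$ be $f_1(x)$ clipped to $[|x|^q,\kappa|x|^q]$. Since $\kappa\ge\kappa_0>1$, they agree for $x\le-Cs$. On $[-Cs,s/2]$ they differ by at most $Cs^q$, and each play there costs at least $(s/2)^q$ under $f_1$. Lemma 5 with $b=s/2$ and separation $s/2$ has $K\le Cs^qR$, and (6) follows.

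**The term $T\delta_+^q$.** Let $\kappa>\kappa_*$ and
$$h=\max_{0\le t\le1}[(1+t)^q-\kappa t^q]\in[1,\kappa_*].$$
Define $b\in(0,1/2)$ by $\kappa(1-2b)^q=h$, so that $b\ge c\delta$. For $-1\le x\le b$,
$$(1-x)^q\le h+\kappa|x|^q,\qquad h+|x|^q\le\kappa(1-2b+|x|)^q\le\kappa(1-x)^q.$$
Let $f_0=f_1=\max\{h+|x|^q,(1-x)^q\}$ on $[-1,b]$. Beyond $b$, let $f_0=h+x^q$ and $f_1=(1-x)^q$. Both functions lie in $\mathcal F_\kappa$, with minimizers $0$ and $1$. Lemma 5 with $K=0$ gives $R\ge Tb^q/8$. ∎

### 4.3 Lower bound with communication constraints

*Proof of the lower bound in Theorem 3.* Choose $\rho\in(0,1/4)$ with $\kappa(1-2\rho)^q\ge1$. Put $u_k=1-\rho^k$, $b_k=1-\rho^k/2$ and $f(x)=(1-x)^q$. For $1\le k\le M$, let $f_k$ equal $f$ up to $b_{k-1}$ and $|x-u_k|^q$ beyond it. For $x\le b_{k-1}$ we have $(u_k-x)/(1-x)\in[1-2\rho,1]$, so $f_k\in\mathcal F_\kappa$.

Call batch $j$ *fast* if it plays beyond $b_j$ at some time $t\le\lceil T/2\rceil$. Let $A_k$ be the event that batch $k$ is the first fast batch. On $A_k$, every observation available to batch $k$ was taken in $[-1,b_{k-1}]$. Hence
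$$\mathbb P_f(A_k)=\mathbb P_{f_k}(A_k)\le\frac{2R}{T(\rho^k/2)^q}.$$
If no batch is fast, the first $\lceil T/2\rceil$ plays are at most $b_M$. Under $f$ this has probability at most $2R/(T(\rho^M/2)^q)$. These probabilities sum to one, so $R\ge cT\rho^{qM}$. ∎

## 5 Conclusion

For monotone policies, the condition number of a nondegenerate function decides whether it can be learned. We located the threshold, determined the regret across it up to logarithms, and found the order of the batch complexity below it. For unimodal functions above the threshold, the exponent is given by the decoy dimension. We do not have a closed form for this dimension, and the problem with several coordinatewise monotone decisions is left open.

## Appendix A: Monotone Narrowing for Unimodal Functions

Here $\kappa>\kappa_*$ is fixed, and constants may depend on it.

### A.1 The decoy dimension

**Lemma 6.** *The limit in Definition 1 exists, and $N_\Delta(\epsilon)\ge\epsilon^{-\alpha(\Delta)}$ for $\epsilon\in(0,1)$. The function $\alpha$ is nondecreasing and right-continuous. Moreover $\alpha(1)=0$, $0<\alpha(\Delta)<1$ for $\Delta>1$, and $\alpha(\Delta)\to1$ as $\Delta\to\infty$.*

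*Proof.* Subsets, translates and dilates of decoy sets are decoy sets. Cover an $\epsilon\epsilon'$-separated decoy set greedily from the left by intervals $[u,u+\epsilon)$ with $u$ in the set. This shows $N_\Delta(\epsilon\epsilon')\le N_\Delta(\epsilon)N_\Delta(\epsilon')$. By Fekete's lemma the limit exists and equals $\inf_{\epsilon<1}\log N_\Delta(\epsilon)/\log(1/\epsilon)$.

For fixed $\epsilon$, compactness shows that $N_\Delta(\epsilon)$ is right-continuous in $\Delta$. It is also nondecreasing, so the infimum has both properties.

Since $(a+b)^q>a^q+b^q$ for $a,b>0$, a 1-decoy set has at most two points. Thus $\alpha(1)=0$.

If $\alpha(\Delta)\ge1$, then for each $n\ge2$ there is a $1/n$-separated decoy set of $n$ points. Its gaps are at most $2/n$ and its diameter is at least $1/2$. Summing over gaps gives $2^{-q}\le\Delta n(2/n)^q$, which fails for large $n$.

Finally, let $\rho<1/2$. For digits $d_i\in\{0,1\}$, take $u=(1-\rho)\sum_{i=0}^{n-1}d_i\rho^i$ and $m(u)=-\sum_{i=0}^{n-1}d_i\rho^{qi}$. Suppose $u<v$ first differ at digit $i$. Then $(v-u)/((1-\rho)\rho^i)$ and $(m(u)-m(v))/\rho^{qi}$ both lie between $\frac{1-2\rho}{1-\rho}$ and $\frac1{1-\rho}$. After rescaling $m$, we obtain
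$$\alpha\big((1-2\rho)^{-q-1}\big)\ge\log2/\log(1/\rho).$$
This gives positivity and the limit at infinity. ∎

From now on $\Delta=\kappa/\theta>1$ and $\alpha=\alpha(\Delta)$.

### A.2 The MN′ algorithm

Fix a small $\beta>0$ and start at $z_1=-1$. Before batch $k$, call a pair $(u,m)\in[0,1]\times\mathbb R$ *plausible* if
$$|u-z_i|^q-\eta_i\le\hat f_i-m\le\kappa|u-z_i|^q+\eta_i\qquad\text{for all }i<k.$$
Let $(u_k,m_k)$ be a plausible pair with the least $u_k$. If there is none, or if $z_k\ge\min\{u_k+2s,1\}$, go to Cleanup. Otherwise set
$$r_k=\max\{s,u_k-z_k\},\qquad\eta_k=\beta r_k^q,$$
sample $z_k$ as in MN, and move to $z_{k+1}=z_k+\beta r_k$.

*Proof of the upper bound in Theorem 4.* We work on $\mathcal E$, where $(x^*,f^*)$ is always plausible. The plausible sets shrink over time. So if $(u,m)$ is plausible before batch $k$, then
$$r_i\le\max\{s,u-z_i\}\qquad\text{for all }i<k.\tag{7}$$

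*Cleanup plays in $[x^*,x^*+3s]$.* The upper bound follows from the stopping rule and (7) with $u=x^*$. The lower bound is clear if $z_k\ge1$, so suppose $z_k\ge u_k+2s$. By (7), some $z_i$ lies in $[u_k,u_k+\beta s]$, and $r_j=s$ for $i\le j<k$. Thus $z_{k-1}\ge u_k+s$. Plausibility now gives
$$f(z_{k-1})-f(z_i)\ge(1-\kappa\beta^q-4\beta)s^q>0.$$
By unimodality, $z_{k-1}>x^*$.

*Counting batches.* Fix $r\ge s$ and consider the batches $k\ge2$ with $r_k\in[r,2r)$. Their positions are $\beta r$-separated, and $|u_k-z_k|\le4r$. Keep every $\lceil2\beta^{-2}\rceil$-th of them. The kept points $u_k$ are increasing and $r/\beta$-separated.

Let $(u,m)$ and $(v,m')$ be the pairs of two kept batches $k<k'$, and put $w=v-u$. For $t\in\{0,t_\kappa w\}$, let $i<k$ be the last index with $z_i\le u-t$. It exists because $t_\kappa<1$. Put $\zeta=u-t-z_i\ge0$. Since $z_{i+1}\ge u-t-4r$, (7) gives $\zeta\le4r+\beta(s+t+\zeta)$. Hence $\zeta\le C\beta w$ and $\eta_i\le C\beta w^q$, with $C$ independent of $\beta$.

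Both pairs are consistent with batch $i$. The two choices of $t$ give, respectively,
$$m-m'\le\kappa(w+\zeta)^q+2\eta_i\le(\kappa+C\beta)w^q,$$
$$m-m'\ge(w+t)^q-\kappa(t+\zeta)^q-2\eta_i\ge(\theta-C\beta)w^q.$$
So the kept points form a $(\Delta+C\beta)$-decoy set. With $\alpha'=\alpha(\Delta+C\beta)+\beta$, there are therefore at most $C_\beta r^{-\alpha'}$ batches with $r_k\in[r,2r)$.

Each such batch has at most $C_\beta r^{-2q}\log T$ plays. Summing over dyadic $r$ bounds the regret by $C_\beta(Ts^q+s^{-2q-\alpha'}\log T)$. Take $s=T^{-1/(3q+\alpha')}$. By Lemma 6, $\alpha'\to\alpha$ as $\beta\to0$. ∎

### A.3 The lower bound

*Proof of the lower bound in Theorem 4.* Let $R$ now be the worst-case regret over unimodal instances. Take an $s$-separated decoy set $E$ with $|E|\ge s^{-\alpha}$. Scale $m$ so that
$$\theta(u'-u)^q\le m(u)-m(u')\le\kappa(u'-u)^q\qquad(u<u'\text{ in }E).$$
Let $v=\max E$. For $x\le v$, define the nonincreasing function
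$$g(x)=\max_{p\in E,\ p\ge x}\,[m(p)+(p-x)^q].$$
For $u\in E$ and $x\le u$ we claim
$$m(u)+(u-x)^q\le g(x)\le m(u)+\kappa(u-x)^q.$$
The left inequality is immediate. On the right, the terms with $p>u$ are bounded by (2). The terms with $p\le u$ are bounded using $\kappa(u-p)^q+(p-x)^q\le\kappa(u-x)^q$.

Let $f_u$ equal $g$ up to $u$ and $m(u)+(x-u)^q$ beyond $u$. By the claim, $f_u$ is a unimodal member of $\mathcal F_\kappa$, and $g(u)=m(u)$.

Fix $\tau\in(0,1)$ and put $s'=s^{1-\tau}$. At most $N_\Delta(s')$ points of $E$ are followed by a gap longer than $s'$. By rescaling, at most $N_\Delta(s')$ points lie within $s^\tau$ of $v$. Since $\alpha>0$, we have $N_\Delta(s')=o(s^{-\alpha})$. So for small $s$, at least $s^{-\alpha}/2$ points $u$ are of neither kind.

Their windows $(u,u+s/2]$ are disjoint. On each window, $|f_u-f_v|\le2\kappa s'^q$, and a play costs at least $(s^\tau/2)^q$ under $f_v$. Choose the window with the fewest expected plays under $f_v$. Lemma 5 applies to $f_u,f_v$ with $b=u+s/2$, separation $s/2$, and $K\le CRs^{2q+\alpha-3\tau q}$. Hence
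$$R\ge c\min\{Ts^q,\ s^{-2q-\alpha+3\tau q}\}.$$
Take $s=T^{-1/(3q+\alpha)}$ and let $\tau\to0$. The remaining claims of Theorem 4 are in Lemma 6. ∎

## Appendix B: Shorter Run-ups

**Proposition 3.** *Let the domain be $[-a,1]$ with $0\le a<1$, still with $x^*\in[0,1]$. Put $\kappa_a=(1+a)^q/(1+a^q)$. The minimax regret is $\Theta(T)$ if $\kappa>\kappa_a$, and $\mathcal O(\sqrt{T\log T})$ if $1\le\kappa<\kappa_a$. In particular, with no run-up it is linear for every $\kappa>1$.*

*Proof.* Constants may depend on $a$ and $\kappa$. The ratio $(1+t)^q/(1+t^q)$ increases on $[0,1]$. So for $\kappa>\kappa_a$, the number $h=\max_{0\le t\le a}[(1+t)^q-\kappa t^q]$ lies in $[1,\kappa)$. The last construction of Section 4.2, with this $h$, gives linear regret.

For $\kappa<\kappa_a$ we have $a>0$. Run MN from $z_1=-a$, with $\gamma$ replaced by $1$ and $\beta$ small. Lemma 2 and (3) still hold. We claim that $\Lambda_k>\beta w$ whenever $w=w_k\ge2s/a$.

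Suppose not. Let $i$ be the last index with $z_i\le z_k-aw$, or $i=1$ if there is none, and put $t=z_k-z_i$. In the first case $0\le t-aw\le C\beta w$, as in Lemma 3. In the second case $0<aw-t\le-(1+a)z_k\le2\Lambda_k\le2\beta w$. In both cases $\eta_i,\eta_k\le C\beta w^q$. Dividing (4) by $w^q$ gives $(1+a)^q\le\kappa(1+a^q)+C\beta$, which is false for small $\beta$.

By (3), $r_{k+1}\ge s+cw_k$ while $w_k\ge2s/a$. Each batch in this phase therefore costs $\mathcal O(w_k^{-q}\log T)$ and shrinks $w_k$ by a constant factor. Afterwards there are $\mathcal O(1)$ batches of cost $\mathcal O(s^{-q}\log T)$, and Cleanup plays within $\mathcal O(s)$ of $x^*$. The regret is $\mathcal O(Ts^q+s^{-q}\log T)$, and we take $s^{2q}=\log T/T$. ∎
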